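\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Optimal-Reference Law\\ for Schr\"odinger Bridge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Schr\"odinger bridge sampler that takes finitely many steps makes an error
that depends on the noise spectrum of its reference process. In the
linear-Gaussian model, Fallah and Yang showed that the best spectrum is the
posterior variance spectrum times a minimizer of one scalar function. For $T$
uniform steps this minimizer is $(2\ln T)^{-1/2}(1+o(1))$, and the optimal KL
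divergence per mode is $\frac{\ln T}{2T^2}(1+o(1))$. We give a short,
self-contained proof of this theorem. Summing a quadratic difference equation
gives an exact identity for the error, and the identity displays every term of
the asymptotic law. It replaces an integral approximation and a six-region case
analysis. A separate short argument shows that the minimizer is unique for every
$T\ge2$, which Fallah and Yang proved for $T\le120$ and left open in general.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bridge models such as $I^2$SB \cite{liu} restore a signal by moving from its
degraded observation toward the clean end of a Brownian bridge. The variance of
that bridge can be chosen separately at each spatial frequency. Fallah and Yang
\cite{fy} determined the best choice when the signal is Gaussian, the predictor
is exact, and the sampler takes $T$ steps.

In their model, independent modes $k=1,\dots,d$ have prior variance $S_k$,
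transfer coefficient $h_k$ and observation-noise variance $N_k$. The posterior
variance of mode $k$ is $P_k=S_kN_k/(h_k^2S_k+N_k)>0$. Their main result
\cite[Theorem~3 and Proposition~1]{fy} is that, on the uniform grid, the optimal
reference variances and the resulting errors are
\begin{equation}
v_k^*=\frac{P_k}{\sqrt{2\ln T}}\,(1+o(1)),
\qquad
\KL_k=\frac{\ln T}{2T^2}\,(1+o(1)).
\label{eq:law}
\end{equation}

The factor $P_k$ comes from scaling, so the work lies in the constant. After four
lemmas that compute the error as a sum, the proof in \cite{fy} uses five more.
They shift the grid, compare the sum with an integral through total variation,
evaluate the integral by partial fractions, control the remainders on a
shrinking window, and exclude six regions outside the window. We keep the sum
discrete and use none of those five steps.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the main theorem
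(\S\ref{sec:law}--\S\ref{sec:steps}).} We derive \eqref{eq:law} from the
definition of the sampler, together with the scaling statement for arbitrary
grids and the uniform expansion of \cite{fy}. The main new ingredient is the
exact identity \eqref{eq:identity}. The whole proof is in
App.~\ref{app:law}--\ref{app:steps}.
\item \textbf{Uniqueness for every step count (\S\ref{sec:unique}).} On the
uniform grid the objective has exactly one critical point for each $T\ge2$. This
answers the question left open in \cite[Proposition~2]{fy}, and it makes the
optimum exactly proportional to $P_k$ at every such $T$.
\item \textbf{Two by-products (\S\ref{sec:further}).} We also give brief proofs
of the invisibility principle and the optimal schedule of \cite{fy}, the latter
with a smaller error term.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Reference design.}
The closest work is \cite{fy}, which contains the only earlier proof of
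\eqref{eq:law} that we know of. The model, the coordinate $z$, the formulas in
Proposition~\ref{prop:law} and the comparison function $x\ln T+1/(2x)$ all come
from that paper, as do the results restated in \S\ref{sec:steps} and
\S\ref{sec:further}. We reprove everything we use. Our contribution is the way
the error sum is analyzed.

\paragraph{Variance lost by plug-in samplers.}
Replacing the clean signal by its conditional mean removes variance from a
reverse step; Bao et al.\ \cite{bao} computed the optimal correction. For
Brownian bridges with a fixed Gaussian component, Levi and Elad \cite{levi}
unrolled the sampler and proved that its mean is exact and its covariance
deficient. Pascual-Gonz\'alez et al.\ \cite{pascual} give a deficit sum for
blurring diffusion. Our derivation of the output law condenses the telescoping
argument of \cite{fy} by following the prediction instead of the state. This
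choice is suggested by the familiar martingale property of posterior means in
stochastic localization; see \cite{lu}.

\paragraph{Schedule design for Gaussian data.}
Benita et al.\ \cite{benita} design diffusion schedules from a spectral
description of the sampler. Hurault et al.\ \cite{hurault} tune sampling
parameters using small-step expansions of the error. In the present problem the
optimal parameter tends to zero with the step size, so we need bounds that hold
uniformly in it.

\section{The Optimal Reference from an Exact Identity}

\subsection{Which Law Does the Sampler Produce?}
\label{sec:law}

Consider one mode and condition on its observation $X_1$. The clean signal $X_0$
then has law $\N(\mu,P)$, where $\mu$ is the Wiener estimate. For a reference
variance $v>0$, the bridge at level $\rho\in[0,1]$ is
$X_\rho=(1-\rho)X_0+\rho X_1+\sqrt{v\rho(1-\rho)}\,\xi$, with $\xi$ an
independent standard Gaussian. Put
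\[
x=\frac vP,\qquad
m(\rho)=(1-\rho)\mu+\rho X_1,\qquad
K(\rho)=\frac1{1-\rho+x\rho},\qquad
z(\rho)=x\rho K(\rho).
\]
The variable $X_\rho$ has mean $m(\rho)$, variance $(1-\rho)P/K(\rho)$, and
covariance $(1-\rho)P$ with $X_0$. The exact predictor is therefore
$\E[X_0\mid X_\rho]=\mu+K(\rho)(X_\rho-m(\rho))$. At $\rho=1$ both sides equal
$\mu$.

Fix a grid $0=\rho_0<\dots<\rho_T=1$. A subscript $i$ denotes the value at
$\rho_i$, and $\Delta$ is the backward difference. Note that
$0=z_0<\dots<z_T=1$. With $r_i=\rho_{i-1}/\rho_i$ and independent standard
Gaussians $\xi_i$, the \emph{plug-in sampler} starts from $Y_T=X_1$ and sets
\begin{equation}
Y_{i-1}=r_iY_i+(1-r_i)\bigl[\mu+K_i(Y_i-m_i)\bigr]+\sigma_i\xi_i,
\qquad
\sigma_i^2=v\rho_{i-1}(1-r_i).
\label{eq:sampler}
\end{equation}
Its error is $\KL:=\KL(\operatorname{Law}(Y_0)\,\|\,\N(\mu,P))$. We assume
$T\ge2$, since a single step returns $\mu$ and has infinite error for every $v$.

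\begin{proposition}[Output law]
\label{prop:law}
On every grid, $Y_0\sim\N(\mu,P(1-H(x)))$, where
\begin{equation}
H(x)=\sum_{i=1}^T\frac{(\Delta z_i)^2}{z_i}
=1-x\sum_{i=2}^T\rho_{i-1}(1-r_i)K_{i-1}^2\ \in(0,1).
\label{eq:H}
\end{equation}
Hence $\KL=\Phi(x):=\frac12\bigl(-H(x)-\ln(1-H(x))\bigr)$.
\end{proposition}

As a function of $H\in(0,1)$, the error has positive derivative and equals
$\frac14H^2(1+O(H))$ near zero. Thus $\Phi$ and $H$ have the same minimizers and
the same critical points.

\subsection{Finite Steps: Proportionality and Its Constant}
\label{sec:steps}

The design problem is to minimize $\sum_k\KL_k$ over $v_1,\dots,v_d>0$, with one
grid shared by all modes. The next statement combines Theorem~3 and
Proposition~1 of \cite{fy}. Write
\[
\chi=(2\ln T)^{-1/2},\qquad h(x)=x\ln T+\frac1{2x}.
\]

\begin{theorem}[Optimal-reference law]
\label{thm:main}
(a) On any shared grid, the objective equals $\sum_k\Phi(v_k/P_k)$. The function
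$\Phi$ depends only on the grid, tends to infinity at $0$ and at $\infty$, and
attains its minimum. A spectrum $(v_k)$ is a local (respectively global)
optimizer if and only if each $v_k/P_k$ is a local (respectively global)
minimizer of $\Phi$. In particular, if $\Phi$ has a single global minimizer
$x^*$, the global optimizer is $v_k^*=x^*P_k$.

(b) On the uniform grid $\rho_i=i/T$, every global minimizer $x^*$ of $\Phi$
satisfies, as $T\to\infty$,
\[
x^*=(2\ln T)^{-1/2}(1+o(1)),
\qquad
\Phi(x^*)=\frac{\ln T}{2T^2}(1+o(1)).
\]
Moreover, $TH(x)=h(x)+1+O(\chi\ln\frac1\chi)$ uniformly for
$x\in[\chi/3,3\chi]$.
\end{theorem}

The proof (App.~\ref{app:steps}) starts from a difference equation. On the
uniform grid, with $b=1-x$,
\begin{equation}
T\Delta z_i=x+b\,(z_{i-1}+z_i)+\frac{b^2}{x}\,z_{i-1}z_i .
\label{eq:riccati}
\end{equation}
Multiplying by $\Delta z_i/z_i$ and summing gives
\begin{equation}
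\boxed{\;TH=xL+b\,(2-H)+\frac{b^2}{2x}\,(1-Q)\;}
\qquad
L=\sum_{i=1}^T\frac{\Delta z_i}{z_i},\quad
Q=\sum_{i=1}^T(\Delta z_i)^2 .
\label{eq:identity}
\end{equation}
The sum $L$ supplies the logarithm. The remainder $Q$ needs no estimate of its
own, because it is at most $H$, the quantity being minimized.

\subsection{Uniqueness: One Constant for All Modes}
\label{sec:unique}

Theorem~\ref{thm:main} still allows different modes to use different minimizers
of $\Phi$. On the uniform grid this cannot happen.

\begin{theorem}[Uniqueness on uniform grids]
\label{thm:unique}
On the uniform grid with any $T\ge2$, the function $\Phi$ has exactly one
critical point $x^*(T)$, and $x^*(T)\le1$. Consequently $v_k=x^*(T)P_k$ is the
only local optimizer of the design problem, and it is the global optimizer.
\end{theorem}

The proof (App.~\ref{app:unique}) expands $H$ in powers of $1-x$ and shows that
all coefficients of degree at least two are positive. Some condition on the grid
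is needed, since clustered grids can have several local minima
\cite[Proposition~2]{fy}.

\subsection{Many Steps and Free Schedules}
\label{sec:further}

Proposition~\ref{prop:law} also leads quickly to two other results of \cite{fy},
from Theorems~2 and~4 there. The proofs are in App.~\ref{app:further}.

\begin{corollary}[Invisibility]
\label{cor:invisible}
Fix $v>0$. Along any grids with $H\to0$, the output law tends to $\N(\mu,P)$ and
$\KL\sim H^2/4$. For $\rho_i=(i/T)^a$, one has $H=O(\ln T/T)$ if $a=1$ and
$H=O(1/T)$ if $a>1$. For $v=0$, the output is $\mu$ and the error is infinite.
\end{corollary}

\begin{corollary}[Optimal schedule]
\label{cor:schedule}
The minimum $f_T$ of $H$ over all $T$-step grids does not depend on $v>0$. It is
attained at a unique $z$-grid, whose ratios $a_i=z_{i-1}/z_i$ satisfy $a_1=0$ and
$2a_{i+1}=1+a_i^2$. For this grid,
\[
f_T=\frac4T\Bigl(1+O\Bigl(\frac{\ln T}T\Bigr)\Bigr),
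\qquad
z_i=\Bigl(\frac iT\Bigr)^2\exp\Bigl(O\Bigl(\frac{\ln(i+1)}{i+1}\Bigr)\Bigr).
\]
\end{corollary}

The relative error obtained for $f_T$ in \cite{fy} is $O(\ln^2T/T)$.

\section{Conclusion}
The optimal-reference law follows from summing the difference equation
\eqref{eq:riccati}. On uniform grids the optimal constant is also unique, so
exact proportionality needs no extra hypothesis. These results concern the
exact predictor in the Gaussian model. We have not revisited the parts of
\cite{fy} on operator-valued references, noise budgets, model error or real
images.

\appendix
\section{Appendix}

\subsection{Overview}
The proofs follow the order of the statements. Beyond elementary calculus, we
use only the formulas for a Gaussian conditional mean and for the KL divergence
between two Gaussians. Sums over $i$ run from $1$ to $T$.

\subsection{Proofs for Section~\ref{sec:law} (Output Law)}
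\label{app:law}

Since $\rho_i/K_{i-1}-\rho_{i-1}/K_i=\Delta\rho_i$, we have
\begin{equation}
\Delta z_i=xK_{i-1}K_i\,\Delta\rho_i,
\qquad
\frac{\Delta z_i}{z_i}=(1-r_i)K_{i-1}.
\label{eq:dz}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
Let $e_i=Y_i-m_i$. Every affine function $g$ satisfies
$g(\rho_{i-1})=r_ig(\rho_i)+(1-r_i)g(0)$. Applying this first to $m$ and then to
$1/K$ turns \eqref{eq:sampler} into
\[
e_{i-1}=\bigl(r_i+(1-r_i)K_i\bigr)e_i+\sigma_i\xi_i
=\frac{K_i}{K_{i-1}}\,e_i+\sigma_i\xi_i .
\]
So the centered predictions $K_ie_i$ form a random walk. As $e_T=0$ and $K_0=1$,
we get $Y_0-\mu=\sum_iK_{i-1}\sigma_i\xi_i$. By \eqref{eq:dz}, the variance of
the $i$th term, divided by $P$, is
\[
x\rho_{i-1}(1-r_i)K_{i-1}^2
=z_{i-1}\frac{\Delta z_i}{z_i}
=\Delta z_i-\frac{(\Delta z_i)^2}{z_i}.
\]
Summing gives the output law and both expressions in \eqref{eq:H}. The first
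shows $H>0$ and the second shows $H<1$. Finally,
$\KL(\N(\mu,uP)\,\|\,\N(\mu,P))=\frac12(u-1-\ln u)$, which we apply with
$u=1-H$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:steps} (Finite Steps)}
\label{app:steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Proposition~\ref{prop:law} gives $\KL_k=\Phi(v_k/P_k)$. For $0<\rho<1$, the
quantity $xK(\rho)^2=x/(1-\rho+x\rho)^2$ tends to zero as $x\to0$ and as
$x\to\infty$. By \eqref{eq:H}, $H\to1$ and $\Phi\to\infty$ at both ends, so the
continuous function $\Phi$ attains its minimum. A sum of functions of separate
variables is minimized, locally or globally, exactly when each summand is.
\end{proof}

For the rest of this subsection the grid is uniform, so \eqref{eq:dz} reads
\begin{equation}
T\Delta z_i=xK_{i-1}K_i,
\qquad
\frac{\Delta z_i}{z_i}=\frac{K_{i-1}}{i}.
\label{eq:dzu}
\end{equation}

\begin{lemma}[Monotonicity]
\label{lem:mono}
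$H'(x)>0$ for $x>1$.
\end{lemma}

\begin{proof}
Regard $H=\sum_i(\Delta z_i)^2/z_i$ as a function of $z_1,\dots,z_{T-1}$. For
$x>1$ we have $0<K_i<K_{i-1}\le1$. So by \eqref{eq:dzu}, for $1\le i<T$,
\[
\frac{\partial H}{\partial z_i}
=\frac{2K_{i-1}}i-\frac{K_{i-1}^2}{i^2}-\frac{2K_i}{i+1}
>K_{i-1}\Bigl(\frac2{i(i+1)}-\frac1{i^2}\Bigr)\ge0 .
\]
Also $dz_i/dx=\rho_i(1-\rho_i)K_i^2>0$, and the chain rule gives the claim.
\end{proof}

\begin{lemma}[Two-sided bound]
\label{lem:bound}
For all $T\ge2$ and $0<x\le1$,
\[
(1-H(x))\Bigl(h(x)+1-\frac{3x}2\Bigr)\le TH(x)\le h(x)+1+x\ln\frac1x .
\]
\end{lemma}

\begin{proof}
From $(1-b\rho_i)K_i=1$ we get $xK_i=x+bz_i$. Substituting this in
\eqref{eq:dzu} gives \eqref{eq:riccati}. Multiply \eqref{eq:riccati} by
$\Delta z_i/z_i$ and sum. The result is \eqref{eq:identity}, because
\[
(z_{i-1}+z_i)\frac{\Delta z_i}{z_i}=2\Delta z_i-\frac{(\Delta z_i)^2}{z_i},
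\qquad
2z_{i-1}\Delta z_i=z_i^2-z_{i-1}^2-(\Delta z_i)^2 .
\]

Since $z_i\le1$, we have $0\le Q\le H$. Since $x\le1$, we have $b\ge0$,
$K_i\ge1$ and $z_1\ge x/T$. Using \eqref{eq:dzu} for the lower bound, and
$\Delta z_i/z_i\le\ln(z_i/z_{i-1})$ for $i\ge2$ for the upper bound, we obtain
\[
\ln T\le\sum_i\frac1i\le L\le1+\ln\frac1{z_1}\le1+\ln\frac Tx .
\]
Now compare \eqref{eq:identity} term by term with
\[
G:=x\ln T+2b+\frac{b^2}{2x}=h(x)+1-\frac{3x}2 .
\]
This gives $(1-H)G\le TH\le G+x+x\ln\frac1x$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $x^*=s\chi$ and $H^*=H(x^*)$, so that $\chi h(x^*)=\frac12(s+s^{-1})$ and
$\chi h(\chi)=1$. We have $\chi<1$, and $x^*\le1$ by Lemma~\ref{lem:mono}.
Lemma~\ref{lem:bound} at these two points yields
\[
(1-H^*)\Bigl(\frac{s+s^{-1}}2-\chi\Bigr)
\le\chi TH^*\le\chi TH(\chi)\le1+2\chi .
\]
The upper bound shows that $H^*\to0$. Since $\chi\to0$ and $s+s^{-1}\ge2$, the
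display then forces $s+s^{-1}\to2$ and $\chi TH^*\to1$. Hence $s\to1$ and
\[
\Phi(x^*)\sim\frac{(H^*)^2}4\sim\frac1{4\chi^2T^2}=\frac{\ln T}{2T^2}.
\]

For the last assertion, take $T$ so large that $3\chi\le1$. On $[\chi/3,3\chi]$
we have $h=O(1/\chi)$, so $Hh=O(\ln T/T)$ by the upper bound in
Lemma~\ref{lem:bound}. Both bounds in that lemma are therefore
$h+1+O(\chi\ln\frac1\chi)$ on this interval.
\end{proof}

\subsection{Proofs for Section~\ref{sec:unique} (Uniqueness)}
\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
A global minimizer exists by Theorem~\ref{thm:main}(a), and every critical point
lies in $(0,1]$ by Lemma~\ref{lem:mono}. It suffices to prove $H''>0$ on $(0,1]$;
the statement about spectra then follows from Theorem~\ref{thm:main}(a).

For $|b|<T/(T-1)$, the second expression in \eqref{eq:H} expands as
\[
1-H=\frac{1-b}T\sum_{j=1}^{T-1}\frac j{j+1}\Bigl(1-\frac{bj}T\Bigr)^{-2}
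=(1-b)\sum_{n\ge0}w_nb^n,
\qquad
w_n=\frac{n+1}{T^{n+1}}\sum_{j=1}^{T-1}\frac{j^{n+1}}{j+1}.
\]
The coefficient of $b^{n+1}$ in $H$ is $w_n-w_{n+1}$. We show that it is positive
for every $n\ge1$, which gives $H''>0$ for $0\le b<1$.

Put $c_j=j^{n+2}/(j+1)$. Since $c_0=0$, we have
$\sum_{j=1}^{T-1}c_j=\sum_{j=1}^{T-1}(T-j)(c_j-c_{j-1})$. Therefore
\begin{align*}
T^{n+2}(w_n-w_{n+1})
&=\sum_{j=1}^{T-1}\Bigl[(n+1)(T-j)\frac{c_j}j-c_j\Bigr]\\
&=\sum_{j=1}^{T-1}(T-j)\,c_j\Bigl[\frac{c_{j-1}}{c_j}-1+\frac{n+1}j\Bigr].
\end{align*}
With $t=1/j\in(0,1]$, the last bracket is positive exactly when
\[
(1+t)(1-t)^{n+2}>1-(n+1)t .
\]
For $n=1$ this holds because the left side equals $1-2t+t^3(2-t)$. To pass from
$n$ to $n+1$, multiply by $1-t\ge0$ and use $(1-t)(1-(n+1)t)>1-(n+2)t$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:further} (Many Steps and Free Schedules)}
\label{app:further}

\begin{proof}[Proof of Corollary~\ref{cor:invisible}]
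The first claim is immediate from Proposition~\ref{prop:law}. For
$\rho_i=(i/T)^a$ with $a\ge1$, Bernoulli's inequality gives $1-r_i\le a/i$. Also
$K_i\le\max(1,1/x)$. By \eqref{eq:dz},
\[
H=x\sum_i\rho_i(1-r_i)^2K_iK_{i-1}^2
\le\frac{a^2\max(x,x^{-2})}{T^a}\sum_ii^{a-2},
\]
which gives both rates. If $v=0$, the first prediction is $\mu$ and no noise is
added. Then $Y_i=m_i$ for all $i$ by induction, so $Y_0=\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
For each $v>0$, the map $\rho\mapsto z(\rho)$ is an increasing bijection of
$[0,1]$. We may therefore minimize $\sum_i(\Delta z_i)^2/z_i$ directly over
$z$-grids, and $v$ plays no role.

We use dynamic programming, starting from $f_1=1$ and $a_1=0$. The sum is
homogeneous of degree one. So the best $(i+1)$-step grid with $z_i=a$ is the best
$i$-step grid scaled by $a$, followed by the point $1$, and it costs
$af_i+(1-a)^2$. This cost has the unique minimizer $a_{i+1}=1-f_i/2\in(0,1)$,
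with value
\[
f_{i+1}=f_i-f_i^2/4=1-a_{i+1}^2\in(0,1).
\]
Induction gives existence, uniqueness and $2a_{i+1}=2-f_i=1+a_i^2$.

The numbers $p_i=4/f_i$ satisfy $p_1=4$ and $p_{i+1}=p_i+1+1/(p_i-1)$. Hence
$p_i\ge i+3$, and substituting this back gives $p_i\le i+3+\ln i$. This proves
the estimate for $f_T$. Finally,
\[
\ln z_i=\sum_{j=i}^{T-1}\ln\Bigl(1-\frac2{p_j}\Bigr)
=\sum_{j=i}^{T-1}\Bigl[2\ln\frac j{j+1}+O\Bigl(\frac{\ln(j+1)}{j^2}\Bigr)\Bigr]
=2\ln\frac iT+O\Bigl(\frac{\ln(i+1)}{i+1}\Bigr).
\qedhere
\]
\end{proof}

\end{document}
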